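# Minimax double sampling for weighted quantile treatment effects with more Gaussian covariates than follow-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double sampling recovers outcomes that are missing not at random for $m$ subjects in a cohort of size $n$. We determine how far $p$ auxiliary covariates can improve on the inverse-probability weighted (IPW) estimator of weighted quantile treatment effects of Sun et al. (2023) when $p/m\to\infty$ and $n/m\to\infty$. We assume finitely many confounding strata, a prespecified follow-up size in each arm–stratum cell, and Gaussian covariates among the nonrespondents of each cell. The answer depends on $\rho=\lim m\log(n/m)/p$, assumed finite. Near any regular multi-index outcome model with unknown directions, we find the exact asymptotic minimax risk over all non-informative designs and all estimators. In a cell with budget share $a$, the variance explained linearly by the covariates is multiplied by the root $d\in(0,1]$ of $d-1-\log d=2a\rho$, and no further reduction is possible. Independent sampling with probabilities of order $m/n$ gains nothing from the covariates. When $\rho=0$, neither does sequential sampling. Under a balanced design, the unmodified IPW estimator attains the bound simultaneously over a compact set of quantile levels, and its Gaussian limit requires no outcome model. A polynomial-time design achieves a factor below $1/(8a\rho)$.

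## 1. Introduction

Quantile treatment effects describe how a treatment moves different parts of an outcome distribution (Firpo, 2007). Their weighted versions (WQTEs) allow a choice of target population (Sun, Moodie and Nešlehová, 2021). In electronic health records, the outcome is often missing for reasons related to its value. Double sampling restores identification by obtaining the outcome for some nonrespondents (Frangakis and Rubin, 2001; Levis et al., 2022). Sun et al. (2023) develop an IPW estimator of WQTEs for this design. They observe that the capacity for follow-up does not grow with the database, and raise the problem of choosing the sampling rule that minimizes the semiparametric efficiency bound under a budget.

With a fixed number of covariates, such problems are solved by Neyman allocation and regression adjustment (Gilbert, Yu and Rotnitzky, 2014). Both need the outcome regression among nonrespondents. When missingness is unrestricted, the respondents say nothing about that regression, so it must be learned from the $m$ follow-ups. Health records can contain far more than $m$ predictors. A large cohort can still help, because it offers many subsets of size $m$ from which to choose.

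Choosing a subset to balance covariates is an established idea (Deville and Tillé, 2004; Fuller, 2009; Morgan and Rubin, 2012). Yang and Ding (2024) analyze two-phase rejective sampling in fixed dimension. Wang and Li (2022) let the dimension diverge under rerandomization, and show that the gain is governed by the log acceptance probability divided by the dimension. Turner, Meka and Rigollet (2020) determine the smallest imbalance of a two-group split of Gaussian vectors whose dimension is small relative to their number. Cytrynbaum (2026) gives lower bounds on imbalance that hold across experimental designs. These results concern imbalance or specified estimators. To our knowledge, the minimax risk over designs and estimators jointly has not been found when $p\gg m$.

This paper finds that risk for Gaussian covariates and finitely many confounding strata. The critical dimension is $m\log(n/m)$. Theorem 1 is the lower bound, which applies to every estimator, including nonlinear regression adjustments. Theorem 2 shows that the estimator of Sun et al. attains it once the design is changed. Proofs, with credit for the tools they borrow, are in the Supplementary Materials.

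## 2. Weighted quantile treatment effects

### 2.1 Notation

The cohort consists of $n$ independent copies of $(Y,Z,L,X,R)$. Here $Y$ is the outcome, $Z\in\{0,1\}$ is the treatment, $L$ is a confounder with finitely many values, and $X\in\mathbb R^p$ holds auxiliary covariates. The indicator $R$ equals one if $Y$ is initially observed. The first-phase data $\mathcal D$ record $(Z,L,X,R,RY)$ for everyone.

A *cell* is a pair $h=(z,\ell)$, and $N_h$ is its number of nonrespondents. In a sum over $h$, $z$ denotes the arm of $h$. The law of $(Z,L,R,RY)$ is fixed, with $\mathrm{pr}(Z=z,L=\ell,R=0)>0$ in every cell. The rest of the distribution may change with $n$.

### 2.2 Identification and estimation

Assume consistency and no unmeasured confounding given $L$. For a positive weight function $g$, the weighted distribution function of the potential outcome $Y(z)$ is

$$F_z(y)=\frac{E\{g(L)\,\mathrm{pr}(Y\le y\mid Z=z,L)\}}{E\,g(L)}=F_z^{\rm obs}(y)+\sum_{h\text{ in arm }z}\omega_hF_h(y).\tag{1}$$

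The term $F_z^{\rm obs}$ is the respondents' contribution, $F_h$ is the outcome distribution of the nonrespondents in cell $h$, and

$$\omega_h=g(\ell)\,\mathrm{pr}(L=\ell)\,\mathrm{pr}(R=0\mid Z=z,L=\ell)/E\,g(L).$$

The WQTE is $\beta(\tau)=F_1^{-1}(\tau)-F_0^{-1}(\tau)$.

Let $\widehat F_h$ be the empirical distribution of the follow-up outcomes in cell $h$. Substituting it in (1), together with the first-phase empirical versions of $F_z^{\rm obs}$ and $\omega_h$, gives $\widehat F_z$ and $\widehat\beta(\tau)$. This is the IPW estimator of Sun et al. (2023), with propensity and double-sampling models saturated in the cells. It does not use $X$.

## 3. The limits of double sampling

### 3.1 Designs

A design selects a set $\mathcal S_h$ of $m_h$ nonrespondents in each cell. The sizes $m_h$ are prespecified and sum to $m$. We consider three classes.

- A *non-informative* design is any function of $\mathcal D$ and independent random numbers.
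- A *diffuse* design is a non-informative design with $\mathrm{pr}(\mathcal S_h=\mathcal S\mid\mathcal D)\le(C_0m/N_h)^{m_h}$ for all $h$ and $\mathcal S$, where $C_0\ge1$ is fixed.
- A *sequential* design selects one subject at a time, and may also use the follow-up outcomes already obtained.

Simple random sampling within cells is diffuse. So is independent sampling with any probabilities $\eta(Z,L,X)\le Cm/n$, after each sample is randomly trimmed or filled to size $m_h$. Indeed, summing over the part of $\mathcal S$ drawn initially bounds its probability by $(Cm/n+m_h/N_h)^{m_h}$.

### 3.2 Assumptions

**Assumption 1.** As $n\to\infty$, we have $m\to\infty$, $n/m\to\infty$, $p/m\to\infty$, $m_h/m\to a_h>0$, and $m\log(n/m)/p\to\rho\in[0,\infty)$.

**Assumption 2.** Among the nonrespondents of cell $h$, $X\sim N(\nu_h,\Sigma_h)$ with $\Sigma_h$ nonsingular.

Write $\xi=\Sigma_h^{-1/2}(X-\nu_h)$, and define

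$$c_h(y)=E\{\xi\,1(Y\le y)\mid h,R=0\},\qquad C_h(y,y')=c_h(y)^\top c_h(y').$$

Thus $C_h(y,y)$ is the variance of the best linear predictor of $1(Y\le y)$.

**Assumption 3.** Each $F_z^{\rm obs}$ has a continuous density. Each $F_h$ has a density $f_h$ converging uniformly to a continuous probability density $f_h^*$, and $C_h\to C_h^*$ pointwise. Let $F_h^*$ and $F_z^*$ be the limiting distribution functions. For $\tau$ in a compact set $\mathcal T\subset(0,1)$, the density $D_z(\tau)$ of $F_z^*$ at its $\tau$-quantile $q_z(\tau)$ is positive.

Assumption 2 is the main restriction. Assumption 3 places no model on the outcome given $X$, and nothing relates the outcomes of nonrespondents to those of respondents.

For $r\ge0$, define $d(r)\in(0,1]$ by

$$\Lambda\{d(r)\}=r,\qquad \Lambda(x)=\tfrac12(x-1-\log x).$$

For $r>0$, put $\tilde d(r)=\{1-d(2r)\}^2/(8r)$. Given factors $d_h$, set

$$\Omega(\tau,\tau')=\sum_h\frac{\omega_h^2\,\{F_h^*(q\wedge q')-F_h^*(q)F_h^*(q')-(1-d_h)C_h^*(q,q')\}}{a_hD_z(\tau)D_z(\tau')},\tag{2}$$

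where $q=q_z(\tau)$ and $q'=q_z(\tau')$ in each summand. Taking $d_h=1$ gives the unadjusted covariance. Taking $d_h=0$ gives that of linear adjustment with known coefficients.

### 3.3 Two balanced designs

Suppose $\rho>0$. The following construction is applied in each cell, and does not require knowledge of $\nu_h$ or $\Sigma_h$.

1. Compute the sample covariance $\widehat\Sigma$ from a random half of the nonrespondents.
2. Split the other half at random into groups of size $J+1$, where $J=\lceil\log(n/m)\rceil$. The first member of each group is a *candidate*. Let $\widetilde X$ be its covariate vector minus the mean of the other $J$, and put $\widehat\theta=\widehat\Sigma^{-1/2}\widetilde X/|\widehat\Sigma^{-1/2}\widetilde X|$.
3. Divide the candidates into $m_h$ equal blocks, discarding remainders, and select one candidate per block.

The *best-subset design* minimizes $|\sum_i\widehat\theta_i|$ over all such selections. The *greedy design* visits the blocks in order and minimizes the norm of the running sum at each step. It takes $O(np^2)$ operations. Ties are broken by index. Both designs are non-informative, and neither depends on $\tau$ or $g$.

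### 3.4 A lower bound for fixed quantiles

The lower bound already holds near low-dimensional outcome models. Fix $k$ and, for each cell, a conditional density $G_h(y\mid u)$ that is bounded and continuous in $(y,u)\in\mathbb R\times\mathbb R^k$. A *reference law* gives the nonrespondents of cell $h$ the outcome density $G_h(y\mid B_h^\top\xi)$, where $B_h$ is a $p\times k$ matrix with orthonormal columns. The quantities in (2) do not depend on the $B_h$.

Fix any first-phase law satisfying Assumption 2. Let $\mathcal P_n(\delta)$ contain the distributions with that first-phase law such that, in every cell:

- the nonrespondents' law of $(\xi,Y)$ is within total variation $\delta$ of a reference law for some $B_h$;
- $\|f_h-f_h^*\|_\infty\le\delta$, where $f_h^*$ is the reference outcome density.

For a class of designs, define the truncated minimax risk

$$\mathcal R_n(\delta,A)=\inf_{\text{design},\,\widetilde\beta}\ \sup_{P\in\mathcal P_n(\delta)}E_P\min\big[m\{\widetilde\beta-\beta(\tau)\}^2,A\big].$$

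The design and the estimator $\widetilde\beta$ may use the functions $G_h$ and the entire first-phase law.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that the reference laws satisfy Assumption 3 with $\mathcal T=\{\tau\}$. Then*

$$\lim_{A\to\infty}\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta,A)\ \ge\ \Omega(\tau,\tau),\tag{3}$$

*with the following factors:*

*(a) $d_h=d(a_h\rho)$ for non-informative designs;*

*(b) $d_h=1$ for diffuse designs;*

*(c) $d_h=1$ for sequential designs, provided $\rho=0$.*

The bound also holds for untruncated squared error. Parts (b) and (c) are in the spirit of Robins and Ritov (1997), who showed that high-dimensional covariates can make semiparametric efficiency unattainable.

Briefly, the proof draws the index directions from a Gaussian prior. The indices of the selected subjects are then correlated through the Gram matrix of their covariates. With high probability, no subset has a Gram matrix with an eigenvalue much below $d(a_h\rho)$, and in every subset almost all eigenvalues are near one. The first fact limits the linear gain, and the second rules out any nonlinear gain.

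### 3.5 Attainment for the entire quantile process

**Theorem 2.** *Under Assumptions 1–3, $m^{1/2}(\widehat\beta-\beta)$ converges weakly in $\ell^\infty(\mathcal T)$ to a centred Gaussian process with covariance (2), where:*

*(a) $d_h=d(a_h\rho)$ under the best-subset design, if $\rho>0$;*

*(b) $d_h=\tilde d(a_h\rho)$ under the greedy design, if $\rho>0$;*

*(c) $d_h=1$ under simple random sampling within cells.*

No index structure is assumed in Theorem 2. The outcome may depend on all $p$ covariates through any measurable mechanism.

**Corollary 1.** *In each case of Theorem 1, (3) is an equality, and remains so with $\limsup$ in place of $\liminf$. The estimator $\widehat\beta$ attains it under the best-subset design in case (a) with $\rho>0$, and under simple random sampling otherwise.*

Since $C_h^*$ is positive semidefinite, balancing decreases the covariance of the whole process. By Anderson's inequality, symmetric confidence bands calibrated to the limit under simple random sampling keep at least their nominal asymptotic coverage.

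## 4. Numerical illustration

The table gives the fraction of the linearly explained variance that remains under each design. These are limiting values, not simulation results.

| $r=a_h\rho$ | 0.01 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Best diffuse design | 1 | 1 | 1 | 1 | 1 |
| Greedy, $\tilde d(r)$ | 0.82 | 0.53 | 0.22 | 0.12 | 0.062 |
| Minimax, $d(r)$ | 0.81 | 0.49 | 0.16 | 0.052 | 0.0068 |

For example, let $(Y,X)$ be jointly Gaussian among a cell's nonrespondents, with squared multiple correlation $0.6$, and let $q_z(\tau)$ be their median. The cell's variance is multiplied by $1-(1.2/\pi)(1-d_h)$. At $r=0.5$, this is $0.68$ for the best-subset design and $0.70$ for the greedy design. Knowing the linear coefficients would give $0.62$.

## 5. Discussion

Under our assumptions, minimizing an efficiency bound over sampling probabilities $\eta(Z,L,X)$ of order $m/n$ cannot lower the minimax risk for given cell sizes. Changing the estimator under such a design cannot lower it either. The available gain comes from choosing the follow-up subjects jointly. It vanishes when $p\gg m\log(n/m)$ and approaches the full gain of linear adjustment as $\rho$ grows.

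Several questions remain open. We have not treated non-Gaussian covariates, continuous confounders, or $p$ proportional to $m$. For $\rho>0$, we do not know whether sequential designs can beat the bound in Theorem 1(a). Finally, $d(r)\sim e^{-1-2r}$ whereas $\tilde d(r)\sim1/(8r)$ as $r\to\infty$, and we do not know whether a polynomial-time design can close this gap.

## Supplementary Materials

When working in one cell, we drop $h$ and write $s=m_h$. With probability tending to one, $N$ is of order $n$. Given cell membership and response status, the nonrespondents are independent and identically distributed. We write $\|\cdot\|$ for the operator norm and $C$ for constants.

### S.1 Gram matrices of selected subsets

The eigenvalue bound below is the usual union bound for restricted isometry constants (Blanchard, Cartis and Tanner, 2011; Bah and Tanner, 2014), adapted to our regime.

Fix $r\ge0$, $0<\underline d<d(r)$ and $K>(1+\sqrt{2r})^2$. Call a set of $s$ vectors *good* if $\Gamma=(\xi_i^\top\xi_j/p)_{i,j}$ satisfies

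$$\underline d\,I\preceq\Gamma\preceq KI,\qquad\|\Gamma^{1/2}-I\|_F\le K+\{s(s+1)/p\}^{1/2}=o(\sqrt s).\tag{S1}$$

**Lemma 1.** *Let $s\to\infty$ and $s=o(p)$. There is $\varepsilon>0$ such that $s$ independent $N(0,I_p)$ vectors fail to be good with probability at most $e^{-(r+\varepsilon)p}$, for all large $p$.*

*Proof.* Let $\Xi$ have rows $\xi_i^\top$. By Mirsky's inequality, both $\|\Gamma^{1/2}\|$ and $\|\Gamma^{1/2}-I\|_F$ are $p^{-1/2}$-Lipschitz functions of $\Xi$. Their means are at most $1+\sqrt{s/p}$ and $(E\|\Gamma-I\|_F^2)^{1/2}=\{s(s+1)/p\}^{1/2}$, respectively. Each exceeds its mean by $t$ with probability at most $e^{-pt^2/2}$. This proves both upper bounds.

Choose $x\in(\underline d,d(r))$. For a unit vector $w$, Chernoff's bound gives $\mathrm{pr}(|\Xi^\top w|^2\le xp)\le e^{-p\Lambda(x)}$, and $\Lambda(x)>r$. A fixed-radius $\epsilon$-net of the unit sphere in $\mathbb R^s$ has $e^{o(p)}$ points. Outside the corresponding events, the smallest eigenvalue of $\Gamma^{1/2}$ is at least $\sqrt x-\epsilon\sqrt K$. Take $\epsilon$ small. ∎

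Two consequences follow by a union bound, each with probability tending to one.

- Since $\log\binom Ns\le\{a_h\rho+o(1)\}p$, *all* subsets of size $s$ are good with $r=a_h\rho$.
- Since $\binom Ns(C_0m/N)^s=e^{O(m)}=e^{o(p)}$, the subset selected by a diffuse design is good with $r=0$.

### S.2 Proof of Theorem 1

We may assume $\Omega(\tau,\tau)>0$. In each cell, let $d=d_h$ be the factor claimed and let $q=q_z(\tau)$.

**Step 1: choice of a perturbation.** Let $U\sim N(0,I_k)$, and put

$$\mu(u)=\int_{-\infty}^qG(y\mid u)\,dy,\qquad c=E\{U\mu(U)\}.$$

By Scheffé's lemma, $u\mapsto G(\cdot\mid u)$ is continuous in $L^1$, so $\mu$ is continuous.

For a smooth compactly supported $b:\mathbb R^k\to\mathbb R^k$, define $\mathcal Ab(u)=u^\top b(u)-\operatorname{div}b(u)$. Gaussian integration by parts gives

$$E\,\mathcal Ab=0,\qquad E(U\mathcal Ab)=Eb,\qquad E(\mathcal Ab)^2=E|b|^2+E\operatorname{tr}\{(\nabla b)^2\}.$$

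The functions $\mathcal Ab$ are dense among mean-zero functions in Gaussian $L^2$, because a function orthogonal to all of them has zero distributional gradient. Define

$$\mathcal H=E(\mu\,\mathcal Ab)+E\mu(1-\mu),\qquad
\mathcal J=E(\mathcal Ab)^2+(d^{-1}-1)|Eb|^2+E\mu(1-\mu).$$

Let $\mathcal Ab$ approach $\mu-E\mu-(1-d)c^\top u$ in $L^2$. Then $Eb\to dc$ and $E(\mathcal Ab)^2\to\operatorname{var}\mu-(1-d^2)|c|^2$. Therefore both $\mathcal H$ and $\mathcal J$ approach

$$F^*(q)\{1-F^*(q)\}-(1-d)|c|^2.$$

Since $|c|^2=C^*(q,q)$, we can fix a field $b$ in each cell so that

$$\overline{\mathcal H}=\sum_h\frac{\omega_h^2\mathcal H_h}{a_hD_z^2},\qquad\overline{\mathcal J}=\sum_h\frac{\omega_h^2\mathcal J_h}{a_hD_z^2}$$

are both arbitrarily close to $\Omega(\tau,\tau)$.

**Step 2: the prior.** For small $t$, the map $\Phi_t(w)=w-tb(w)$ is a diffeomorphism. Given a $p\times k$ matrix $B$, set $W=\Phi_t^{-1}(B^\top\xi)$. Give the nonrespondents the conditional outcome density

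$$G(y\mid W)\,[1+t\{1(y\le q)-\mu(W)\}].$$

This leaves the first-phase law unchanged.

Draw the entries of every $B_h$ independently from $N(0,1/p)$. Independently, draw $\alpha$ from the density $T^{-1}\cos^2\{\pi\alpha/(2T)\}$ on $[-T,T]$, whose Fisher information is $\pi^2/T^2$. Set

$$t_h=\frac{(-1)^z\omega_h}{a_hD_z}\,\frac{\alpha}{\sqrt m}.$$

We have $\|B^\top B-I\|=O_P(p^{-1/2})=o_P(m^{-1/2})$. By a change of variables, the density of $W$ is within $O(t^2+\|B^\top B-I\|)$ in $L^1$ of $(1+t\mathcal Ab)\varphi$, where $\varphi$ is the $N(0,I_k)$ density. Hence, uniformly in $y$,

$$F_h(y)=F_h^*(y)+t_hH_h(y)+o_P(m^{-1/2}),$$

where $H_h$ is bounded and continuous with $H_h(q)=\mathcal H_h$. Write $\beta^*=q_1(\tau)-q_0(\tau)$. Inverting (1) gives

$$\sqrt m\{\beta(\tau)-\beta^*\}=\alpha\overline{\mathcal H}+o_P(1).\tag{S2}$$

Boundedness of $G$ gives $\|f_h-f_h^*\|_\infty=o_P(1)$. Its $L^1$ continuity shows that the total variation distance to the reference law with matrix $B(B^\top B)^{-1/2}$ is $o_P(1)$. Thus the prior probability of $\mathcal P_n(\delta)$ tends to one for every $\delta>0$.

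**Step 3: the information.** Condition on $\mathcal D$ and the design's random numbers, which are independent of $\alpha$ and the $B_h$. By Section S.1, we may suppose that the selected sets are good in cases (a) and (b), and that all sets are good in case (c). The constant $\underline d$ can be arbitrarily close to $d$.

Reveal $W_i$, as well as $Y_i$, for each selected subject. This can only help the estimator. After integrating out $B$, the vectors $U_i=B^\top\xi_i$ in any fixed set are jointly Gaussian with covariance $\Gamma\otimes I_k$. Up to factors free of $t$, the cell's likelihood is therefore

$$\exp\Big\{-\tfrac12\sum_{i,j}(\Gamma^{-1})_{ij}\Phi_t(W_i)^\top\Phi_t(W_j)\Big\}\prod_i\det\{I-t\nabla b(W_i)\}\,(1+te_i),$$

where $e_i=1(Y_i\le q)-\mu(W_i)$. The full likelihood is the product over cells.

The same formula holds for sequential designs, with $\Gamma$ the Gram matrix of the subjects actually selected. The selection rule does not involve $t$, and the successive conditional Gaussian densities multiply to the joint density.

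Gaussian tails justify differentiating twice under the integral. The Fisher information for $t$ is thus

$$E\Big[\sum_{i,j}(\Gamma^{-1})_{ij}b(W_i)^\top b(W_j)+\sum_i\operatorname{tr}\{\nabla b(W_i)^2\}+\sum_i\mu(W_i)\{1-\mu(W_i)\}\Big]+O(s|t|).\tag{S3}$$

We next construct independent $N(0,I_k)$ vectors $V_i$ such that, uniformly in $\alpha$,

$$E\sum_i|W_i-V_i|^2=o(s).\tag{S4}$$

Since $|W_i-U_i|\le C|t|$, it suffices to compare $U_i$ with $V_i$. Stack these as the rows of matrices $\mathbf U$ and $\mathbf V$.

In cases (a) and (b), $\Gamma$ is fixed. Put $\mathbf V=\Gamma^{-1/2}\mathbf U$. Then $E\|\mathbf U-\mathbf V\|_F^2=k\|\Gamma^{1/2}-I\|_F^2=o(s)$.

In case (c), write $\mathbf U=\mathsf L\mathbf V$, where $\mathsf L$ is the Cholesky factor of $\Gamma$ in the order of selection. Its $i$th row is determined before $U_i$ is revealed, so the $V_i$ are independent standard normal innovations. We have $\mathsf L_{ii}\ge\underline d^{1/2}$ and $\|\mathsf L\|^2\le K$. Hence

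$$E\|\mathbf U-\mathbf V\|_F^2\le ks\,(K+1-2\underline d^{1/2}).$$

Because $\rho=0$, we may let $K$ and $\underline d$ tend slowly to one. This proves (S4).

The field $b$ is bounded and Lipschitz, $\|\Gamma^{-1}\|$ is bounded, and the other summands in (S3) are bounded and continuous. By (S4), replacing $W_i$ by $V_i$ changes (S3) by $o(s)$.

In cases (a) and (b), (S1) gives $\operatorname{tr}\Gamma^{-1}=s+o(s)$. The first term of (S3) then becomes

$$|Eb|^2\,\mathbf 1^\top\Gamma^{-1}\mathbf 1+(E|b|^2-|Eb|^2)\operatorname{tr}\Gamma^{-1}
\le s\{E|b|^2+(\underline d^{-1}-1)|Eb|^2+o(1)\}.$$

In case (c), it is at most $sE|b|^2/\underline d$. Letting $\underline d\uparrow d$ slowly, we find in all cases that (S3) is at most $s\{\mathcal J+o(1)\}$. The information for $\alpha$ is therefore at most $\overline{\mathcal J}+o(1)$, uniformly over $\alpha$ and over the class of designs.

**Step 4: conclusion.** The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the average Fisher information and the prior information. Every estimator of $\alpha$ therefore satisfies

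$$E(\widetilde\alpha-\alpha)^2\ge(\overline{\mathcal J}+\pi^2/T^2)^{-1}-o(1).$$

Given $\widetilde\beta$, let $\widetilde\alpha$ be $\sqrt m(\widetilde\beta-\beta^*)/\overline{\mathcal H}$ clipped to $[-T,T]$. The truncated loss is bounded and Lipschitz. So neither the remainder in (S2) nor the prior mass outside $\mathcal P_n(\delta)$ affects the limit. For $A\ge4T^2\overline{\mathcal H}^2$ and every $\delta>0$,

$$\liminf_n\mathcal R_n(\delta,A)\ge\frac{\overline{\mathcal H}^2}{\overline{\mathcal J}+\pi^2/T^2}.$$

Let $T\to\infty$ and use Step 1. ∎

### S.3 The imbalance of the two designs

Let $r=a_h\rho>0$, and let $M$ be the block size. Since $M\asymp n/(mJ)$, we have $M\to\infty$ and $s\log M/p\to r$.

For each candidate, put

$$\zeta=(1+1/J)^{-1/2}\Sigma^{-1/2}\widetilde X,\qquad\theta=\zeta/|\zeta|.$$

The pairs $(\zeta,Y)$ are independent and identically distributed across candidates, and $\zeta\sim N(0,I_p)$.

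Both designs use only inner products of the $\widehat\theta$. We may therefore take $\widehat\theta=Q\theta/|Q\theta|$, where $Q=(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})^{-1/2}$. The matrix $Q$ is independent of the candidates, and its law is invariant under orthogonal conjugation. Also $\|Q-I\|=o_P(1)$, because $p/n\to0$. Three facts follow.

1. The selected directions $(\theta_1,\ldots,\theta_s)$ have a rotation-invariant law, since rotating all directions and conjugating $Q$ leaves the selected indices unchanged.
2. Given all directions and $Q$, the selected outcomes are independent, and $Y_i$ has the law of $Y$ given $\theta=\theta_i$.
3. Uniformly over sets of $s$ candidates, the Gram matrices of $\widehat\theta$, of $\theta$ and of $\zeta/\sqrt p$ differ by $o_P(1)$ in operator norm. This uses Lemma 1 and $\max\big||\zeta|^2/p-1\big|=o_P(1)$, which holds because $\log n=o(p)$.

**Lemma 2.** *In probability, $|\sum_i\theta_i|^2/s$ tends to $d(r)$ under the best-subset design, and to $\tilde d(r)$ under the greedy design.*

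Selecting one vector per block is the construction of sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014). The proof combines a second moment with concentration, following Frieze (1990). The greedy rule is a form of herding (Chen, Welling and Smola, 2010).

*Proof. Best-subset design.* For a selection $\mathcal S$, put $T_{\mathcal S}=s^{-1/2}\sum_{i\in\mathcal S}\zeta_i$. By fact 3, it suffices to show that $\min_{\mathcal S}|T_{\mathcal S}|^2/p\to d(r)$. Lemma 1 gives the lower bound.

Fix $x\in(d(r),1)$, and let $\mathcal N$ count the selections with $|T_{\mathcal S}|^2\le xp$. By Cramér's theorem, $E\mathcal N=M^se^{-p\Lambda(x)+o(p)}$.

If two selections agree in $\kappa s$ blocks, their sums have correlation $\kappa$ in each coordinate. For any $t\ge0$, Chernoff's bound shows that both are counted with probability at most

$$e^{txp}\{(1+t)^2-t^2\kappa^2\}^{-p/2}.$$

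Put $\lambda=1/x-1$ and $t=(2-\kappa)\lambda/2$. Since $(1+\kappa)(2-\kappa)\ge2$,

$$(1+t)^2-t^2\kappa^2\ \ge\ 1+(2-\kappa)\lambda+\tfrac12(2-\kappa)(1-\kappa)\lambda^2\ \ge\ (1+\lambda)^{2-\kappa},$$

where the last step is Taylor's theorem. As $2\Lambda(x)=\log(1+\lambda)-\lambda x$, the probability is at most $e^{-(2-\kappa)p\Lambda(x)}$.

The proportion of pairs with this overlap is at most $\binom s{\kappa s}M^{-\kappa s}$. Using $\Lambda(x)<r$,

$$\frac{E\mathcal N^2}{(E\mathcal N)^2}\le e^{o(p)}\sum_\kappa\binom s{\kappa s}e^{-\kappa\{s\log M-p\Lambda(x)\}}\le2^se^{o(p)}=e^{o(p)}.$$

Thus $\mathrm{pr}(\mathcal N>0)\ge e^{-o(p)}$. The variable $\min_{\mathcal S}|T_{\mathcal S}|$ is a 1-Lipschitz function of the Gaussian array. By concentration, it is at most $\sqrt{xp}+o_P(\sqrt p)$. Let $x\downarrow d(r)$.

*Greedy design.* Let $v_j$ be the sum of the first $j$ selected $\widehat\theta$, and put $y_j=|v_j|^2/s$. For $j\ge2$,

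$$y_j-y_{j-1}=s^{-1}\big(1-2\sqrt{y_{j-1}}\,\sqrt s\,\chi_j\big),\qquad
\chi_j=\max_{\text{block }j}\big(-\widehat\theta^\top v_{j-1}/|v_{j-1}|\big).$$

Up to a factor $1+o_P(1)$ that is uniform in $j$, $\chi_j$ is the largest projection of $M$ fresh uniform directions on the unit vector along $-Qv_{j-1}$. That maximum, divided by $(2\log M/p)^{1/2}$, tends to one in probability. By sub-Gaussian tails, it also does so in $L^1$. Hence

$$s^{-1}\sum_j|\sqrt s\,\chi_j-\sqrt{2r}|=o_P(1).$$

By Lemma 1 and fact 3, the $y_j$ are uniformly bounded with probability tending to one. The paths $t\mapsto y_{\lfloor st\rfloor}$ are therefore asymptotically equicontinuous, and every limit solves

$$y'=1-\sqrt{8ry},\qquad y(0)=0.$$

The solution is unique because the right side is nonincreasing in $y$. Substituting $x=1-\sqrt{8ry}$ gives $\Lambda\{x(t)\}=2rt$. Thus $y(1)=\{1-d(2r)\}^2/(8r)$. ∎

### S.4 Proofs of Theorem 2 and Corollary 1

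**Lemma 3.** *Let $s\to\infty$ and $s=o(p)$. Let $\theta_1,\ldots,\theta_s$ be a uniformly random rotation of fixed unit vectors in $\mathbb R^p$. Suppose that their Gram matrix $\Theta$ satisfies, for a fixed $K$,*

$$K^{-1}I\preceq\Theta\preceq KI,\qquad\|\Theta-I\|_F^2=o(s),\qquad\mathbf 1^\top\Theta\mathbf 1/s\to d.$$

*Given the directions, draw each $Y_i$ independently from a common kernel evaluated at $\theta_i$. Let $\psi$ be bounded uniformly in $n$, with $E\psi(Y_1)=0$, and put $\gamma=\sqrt p\,E\{\theta_1\psi(Y_1)\}$. If $E\psi(Y_1)^2\to\sigma^2$ and $|\gamma|^2\to\gamma_*^2$, then*

$$s^{-1/2}\sum_i\psi(Y_i)\ \rightsquigarrow\ N\{0,\sigma^2-(1-d)\gamma_*^2\}.$$

*Proof.* We use one fact about spherical harmonics. Let $(\theta,\theta')$ be a rotation-invariant pair of unit vectors, and let a square-integrable $f$ have harmonic components $f_j$. The Funk–Hecke formula gives

$$Ef(\theta)f(\theta')=\sum_j\|f_j\|_2^2\,EP_j(\theta^\top\theta'),\qquad P_j(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,\upsilon\big)^j,\tag{S5}$$

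where $\upsilon$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. In particular, $P_1(t)=t$, and $|P_j(t)|\le t^2+1/(p-1)$ for $j\ge2$.

Write $\psi(Y_i)=\sqrt p\,\gamma^\top\theta_i+\epsilon_i$. The function $E(\epsilon_i\mid\theta_i)$ has no component of degree zero or one. Also $E\epsilon_i^2\to\sigma^2-\gamma_*^2$ and $E\epsilon_i^4\le C$.

Let $w_0$ be the direction of $\sum_i\theta_i$. It is uniform on the sphere, so the linear part satisfies

$$s^{-1/2}\sum_i\sqrt p\,\gamma^\top\theta_i=(\mathbf 1^\top\Theta\mathbf 1/s)^{1/2}\sqrt p\,\gamma^\top w_0\ \rightsquigarrow\ N(0,d\gamma_*^2).$$

It remains to show that $s^{-1/2}\sum_{i<s}\epsilon_i$ is asymptotically $N(0,\sigma^2-\gamma_*^2)$ given $w_0$. The omitted term $s^{-1/2}\epsilon_s$ is negligible.

Apply Gram–Schmidt to $w_0,\theta_1,\ldots,\theta_{s-1}$. This gives a uniformly distributed orthonormal frame $w_0,\ldots,w_{s-1}$, with

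$$\theta_i=\pi_i+l_iw_i,\qquad\pi_i\in\operatorname{span}(w_0,\ldots,w_{i-1}).$$

The numbers $l_i$ and $\pi_i^\top\pi_j$ depend only on $\Theta$. Comparing volumes gives $\prod_il_i^2=\det\Theta/(\mathbf 1^\top\Theta\mathbf 1)$, and so

$$\sum_i|\pi_i|^2\le-\sum_i\log l_i^2=\log(\mathbf 1^\top\Theta\mathbf 1)-\log\det\Theta=o(s).$$

The matrix with rows $\pi_i=\theta_i-l_iw_i$ has norm at most $\sqrt K+1$. Therefore $\sum_{i,j}(\pi_i^\top\pi_j)^2=o(s)$.

Let $\mathcal F_i=\sigma(w_0,\ldots,w_i,Y_1,\ldots,Y_i)$. Given $\mathcal F_{i-1}$, $w_i$ is uniform on the unit sphere orthogonal to its predecessors. For any $i,j<s$, including $i=j$, draw $\theta_i'$ and $\theta_j''$ independently given the frame, from the conditional laws of $\theta_i$ given $\mathcal F_{i-1}$ and of $\theta_j$ given $\mathcal F_{j-1}$. This pair is rotation-invariant, and

$$E(\theta_i'^\top\theta_j'')^2\le(\pi_i^\top\pi_j)^2+2/(p-s).$$

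Apply (S5) to this pair with $f=E(\epsilon_1\mid\theta_1=\cdot)$. We obtain

$$\sum_{i,j}\big|E\{E(\epsilon_i\mid\mathcal F_{i-1})E(\epsilon_j\mid\mathcal F_{j-1})\}\big|\le C\sum_{i,j}(\pi_i^\top\pi_j)^2+Cs^2/p=o(s).\tag{S6}$$

Apply it again with $i=j$ and $f=E(\epsilon_1^2\mid\theta_1=\cdot)-E\epsilon_1^2$. This gives

$$s^{-1}\sum_i\operatorname{var}\{E(\epsilon_i^2\mid\mathcal F_{i-1})\}\le Cs^{-1}\sum_i(|\pi_i|^2+p^{-1/2})\to0.\tag{S7}$$

By (S6), replacing each $\epsilon_i$ by its martingale difference changes the sum by $o_P(\sqrt s)$. By (S6) and (S7), the average conditional variance tends to $\sigma^2-\gamma_*^2$ in $L^1$. The fourth moments give Lyapunov's condition. By Markov's inequality, these statements also hold conditionally on $w_0$, outside an event of vanishing probability. The martingale central limit theorem completes the proof. ∎

*Proof of Theorem 2.* Consider either balanced design, and condition on the Gram matrix $\Theta$ of the selected directions. By facts 1–3 and Lemmas 1 and 2, the hypotheses of Lemma 3 hold in probability, with $d=d_h$.

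For any unit vector $e$, we have $E\{e^\top(\sqrt p\,\theta-\xi)\}^2\le C(p^{-1}+J^{-1})$. Hence $|\gamma-E\{\xi\psi(Y)\}|\to0$. Take $\psi$ to be a linear combination of centred indicators $1(Y\le y)-F_h(y)$. Lemma 3 then gives Gaussian finite-dimensional limits for $\sqrt s(\widehat F_h-F_h)$, with covariance

$$F_h^*(y\wedge y')-F_h^*(y)F_h^*(y')-(1-d_h)C_h^*(y,y').$$

For tightness we use Proposition 9 of Barthe et al. (2011). It states that if unit vectors $x_i$ and numbers $\lambda_i>0$ satisfy $\sum_i\lambda_ix_ix_i^\top\preceq I$, and $O$ is uniform on $SO(p)$, then

$$E\prod_if_i(Ox_i)^{\lambda_i/2}\le\prod_i\{Ef_i(Ox_i)\}^{\lambda_i/2}$$

for all nonnegative $f_i$. With $\lambda_i=1/K$, this and Jensen's inequality give

$$E\exp\Big\{t\sum_i\psi(Y_i)\Big\}\le\big\{Ee^{2Kt\psi(Y_1)}\big\}^{s/(2K)}.$$

Let $\psi$ be the centred indicator of an interval of probability $\Delta$. For $|t|\le1/(2K)$, the right side is at most $\exp(2Ks\Delta t^2)$. Taking $|t|^{-1}=2K+\sqrt{s\Delta}$ yields

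$$E\Big\{s^{-1/2}\sum_i\psi(Y_i)\Big\}^4\le C(\Delta^2+s^{-2}).$$

Kolmogorov's criterion now gives asymptotic equicontinuity on a grid of mesh $1/s$ in the $F_h$ scale. Monotonicity extends it between grid points, with an extra error of at most $s^{-1/2}$. Thus $\sqrt s(\widehat F_h-F_h)$ converges in $\ell^\infty(\mathbb R)$ to a continuous Gaussian process. Under simple random sampling, the same holds with $d_h=1$ by Donsker's theorem.

The cells are independent given membership and response status. The first-phase estimates in (1) have uniform error $O_P(n^{-1/2})=o_P(m^{-1/2})$. By Assumption 3, the density of $F_z$ converges uniformly to a continuous function that is bounded away from zero near $q_z(\mathcal T)$. The usual inversion argument therefore gives, uniformly over $\mathcal T$,

$$\sqrt m\{\widehat F_z^{-1}(\tau)-F_z^{-1}(\tau)\}=-\sum_{h\text{ in arm }z}\frac{\omega_h\sqrt m\,(\widehat F_h-F_h)\{q_z(\tau)\}}{D_z(\tau)}+o_P(1).$$

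Subtracting the two arms gives (2). ∎

*Proof of Corollary 1.* Take any $\delta_n\to0$ and $P_n\in\mathcal P_n(\delta_n)$. By Bessel's inequality, the vector $c_h(y)$ under $P_n$ is within $\delta_n^{1/2}$ of its value under the nearby reference law. So $P_n$ satisfies Assumption 3 with the reference limits. By Theorem 2, the truncated risk of $\widehat\beta$ under the stated design has limit at most $\Omega(\tau,\tau)$ for every $A$. The same holds along subsequences. Hence $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\delta,A)\le\Omega(\tau,\tau)$, and Theorem 1 gives equality. ∎
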